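# Exact confidence regions for an angular power spectrum under unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-power spectra estimate the angular power spectrum of the CMB without a noise model, but their error bars still need one. We remove this need. From $k$ maps whose noises are independent and symmetric, and otherwise arbitrary, we construct confidence regions with coverage exactly $1-\alpha$, for every mask and every resolution. We also determine the minimax price of not knowing the noise. At high resolution our band-power intervals are longer than those for known Gaussian noise by a universal factor $\rho_k$, and no valid procedure can guarantee a smaller factor. This factor is finite if and only if $2^{k-1}\alpha\ge1$, and it equals $\sqrt{k/(k-1)}\,\{1+O(k^{-2})\}$. For instance, six maps are necessary and sufficient at the 95% level.

## 1. Introduction

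Most of the cosmological information in the cosmic microwave background (CMB) is extracted from its angular power spectrum. To keep instrumental noise from biasing the spectrum, experiments divide their data into maps with independent noise and retain only products of different maps. This cross-power spectrum was used by WMAP [1] and analysed by Polenta *et al* [2] and Tristram *et al* [3]. It remains the standard estimator: SPT-3G has applied it to 30 maps [4], and ACT to four maps per array and band [5].

The mean of the cross-power spectrum does not involve the noise, but its distribution does. Polenta *et al* proposed a Hausman test of the noise model, and left open the problem of finding resampling methods that free the confidence intervals from noise estimation as well. The problem is still of practical concern. Real noise is inhomogeneous and anisotropic, and the ACT team notes that cross-spectra give no protection against the resulting bias in the covariance. One of the prescriptions they examined differs from simulations by about 16% [5].

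Several lines of work come close to this problem. The analytic covariances and likelihoods used in cosmology [3, 5–7] are approximations, and they rest on a description of the noise. Inference on quadratic forms under unknown heteroscedastic or clustered noise is developed in [8, 9], with asymptotic guarantees. Finite-sample intervals for a variance component exist when the noise follows a Gaussian parametric model [10, 11]; in particular, Healy [10] obtained exact limits by means of artificial randomization. Sign flips give finite-sample regions for a *mean* under arbitrary symmetric noise [12–14], because a hypothesized mean can be subtracted from the data. A hypothesized spectrum does not tell us which sky to subtract, so sign flips by themselves test only the hypothesis of no signal.

In this paper we solve the problem for Gaussian skies, and we find what a solution must cost. We add to the maps simulated skies that sum to zero. If the hypothesized spectrum is correct, each map then sees its own independent sky, and sign flips become exact. This step applies the Gaussian splitting of [15, 16] to a vector that is never observed, in the spirit of [10]. Our lower bounds build on the argument of Lehmann and Stein [17].

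The paper is organized as follows. Section 2 describes the model and the estimators. Section 3 gives the exact regions and bounds their power at finite resolution. Section 4 treats a single band power when a mask couples it to the others. Section 5 shows that the length of these intervals is minimax, and evaluates it. Section 6 draws conclusions, and the longer proofs are in the appendix.

## 2. Power spectrum estimators

We observe $k\ge2$ channels
$$d_i=A_is+n_i,\qquad i=1,\dots,k. \tag{1}$$
Here $s\sim N(0,S)$ is a finite vector of real spherical harmonic coefficients, possibly including polarization, and $S$ is determined by the power spectra. The known matrices $A_i$ contain the mask, the beam and any linear filtering.

We call the noise *admissible* if $s,n_1,\dots,n_k$ are independent and each vector $n_i$ has the same law as $-n_i$. The noise may be non-Gaussian, lack moments, be arbitrarily correlated across the sky, and differ from channel to channel. Detectors with mutually correlated noise are placed in the same channel.

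Fix $0<\alpha<1/2$. A test of $S=S_0$ is *noise-blind* if its rejection probability under $S_0$ is at most $\alpha$ for every admissible noise. A confidence set is noise-blind if its coverage is at least $1-\alpha$ for every spectrum and every admissible noise. Both may be randomized. We write $m=k(k-1)/2$ for the number of pairs of channels, and $z$ for the $1-\alpha/2$ quantile of $N(0,1)$.

### 2.1. The auto- and cross-power spectra

Coverage will be proved under (1) in general. Efficiency will be measured in *balanced Gaussian experiments*, where $A_i=A$ and $n_i\sim N(0,N)$ for an arbitrary positive definite matrix $N$. If $N$ is known, the mean map $\bar d$ is sufficient. Its covariance is
$$\Sigma=ASA^T+N/k.$$

Write $ASA^T=\sum_{b=1}^Bc_bP_b$, with band powers $c_b\ge0$ and known positive semidefinite $P_b$. Let $Q_b$ be symmetric matrices with $\operatorname{tr}(Q_bP_a)=\delta_{ab}$, such as the decoupled pseudo-$C_\ell$ weights of [18]. The auto-power estimator and its variance are
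$$\hat c_b=\bar d^TQ_b\bar d-\operatorname{tr}(Q_bN)/k,\qquad \sigma_b^2=2\operatorname{tr}(Q_b\Sigma Q_b\Sigma). \tag{2}$$
The maximum likelihood weights [19] are
$$Q_b=\tfrac12\sum_a(F^{-1})_{ba}\Sigma^{-1}P_a\Sigma^{-1},\qquad F_{ab}=\tfrac12\operatorname{tr}(\Sigma^{-1}P_a\Sigma^{-1}P_b). \tag{3}$$
They attain the Cramér–Rao bound $\sigma_b^2=(F^{-1})_{bb}$. Our benchmark is the known-noise interval $\hat c_b\pm z\sigma_b$.

The cross-power estimator is $\tilde c_b=m^{-1}\sum_{i<j}d_i^TQ_bd_j$. It is unbiased without knowledge of $N$. Its variance is
$$\sigma_b^2+\frac{2\operatorname{tr}(Q_bNQ_bN)}{k^2(k-1)},$$
which is the matrix form of the formula in [2] and depends on the whole of $N$.

### 2.2. Independent skies

To test $S=S_0$, simulate independent skies $\xi_1,\dots,\xi_k\sim N(0,kS_0)$, with mean $\bar\xi$, and put
$$y_i=d_i+A_i(\xi_i-\bar\xi). \tag{4}$$

**Lemma 1.** *If $S=S_0$ and the noise is admissible, then $y_1,\dots,y_k$ are independent and symmetric.*

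*Proof.* We have $y_i=A_is_i+n_i$, where the vectors $s_i=s+\xi_i-\bar\xi$ are centred, jointly Gaussian and independent of the noise. Their covariances are
$$\operatorname{Cov}(s_i,s_j)=S-S_0+k\delta_{ij}S_0. \tag{5}$$
For $S=S_0$ they are therefore independent. ∎

When the $A_i$ are equal, $\bar y=\bar d$, so the simulations leave the mean map unchanged.

## 3. The sign-flip test

### 3.1. Exact coverage

Let $\mathcal G$ be the group of the $M=2^{k-1}$ sign vectors $\epsilon\in\{\pm1\}^k$ with $\epsilon_k=1$. We denote its identity by $\mathbf 1$ and the average over it by $\operatorname{av}$, and we put $\epsilon y=(\epsilon_iy_i)_i$. Take any real statistic $T$ and an independent uniform variable $U$ on $(0,1)$, and define
$$p(S_0)=\operatorname{av}1\{T(\epsilon y)>T(y)\}+U\operatorname{av}1\{T(\epsilon y)=T(y)\}. \tag{6}$$
The test rejects when $p(S_0)\le\alpha$.

**Theorem 1.** *For all $A_i$, $S$ and $T$, and every admissible noise, $p(S)$ is uniform on $(0,1)$. Hence, in any family of spectra containing the true one, the region $\{S_0:p(S_0)>\alpha\}$ has coverage exactly $1-\alpha$.*

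*Proof.* Let $\epsilon'$ be uniform on $\mathcal G$ and independent of everything else. By Lemma 1 we may replace $y$ by $\epsilon'y$. Given $y$, (6) is then the randomized rank of a uniformly chosen entry in the fixed list $(T(\epsilon y))_{\epsilon\in\mathcal G}$. This rank is uniform on $(0,1)$. ∎

We shall use statistics built from the cross-power spectrum of the modified maps. Its flipped values are
$$t_\epsilon=\frac1m\sum_{i<j}\epsilon_i\epsilon_j\,y_i^TQy_j. \tag{7}$$
They require $k$ simulations of the signal and none of the noise. For large $k$, the identity and a random sample of signs can replace $\mathcal G$ [20].

Consider a balanced Gaussian experiment with $S=S_0$ and $Q=Q_b$. The $y_i$ are independent $N(0,k\Sigma)$, so
$$\operatorname{Var}t_\epsilon=\frac{k}{k-1}\,\sigma_b^2. \tag{8}$$
Also $\mathbb E(t_{\mathbf 1}\mid d)=\tilde c_b-c_b$, which has variance at least $\sigma_b^2$. The simulations thus account for at most a fraction $1/k$ of the variance of $t_{\mathbf 1}$.

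### 3.2. Power at finite resolution

We first show that every competing procedure is constrained by the same signs. Let $\psi(d)\in[0,1]$ be the rejection probability of a test of $S=S_0$. For a fixed array $v=(v_i)$ and $s\sim N(0,S_0)$, put
$$g(v)=\tfrac12\,\mathbb E\big[\psi((A_is+v_i)_i)+\psi((A_is-v_i)_i)\big].$$

**Lemma 2.** *Suppose either that $\psi$ is noise-blind, or that its level is exactly $\alpha$ for all independent centred Gaussian noises whose covariances $(N_1,\dots,N_k)$ lie in some non-empty open set. Then $\operatorname{av}g(\epsilon v)\le\alpha$ for almost every $v$.*

*Proof.* In the first case, apply the test to the admissible noise $n_i=\pm v_i$ with independent fair signs.

In the second case, $\operatorname{av}g(\epsilon v)-\alpha$ is bounded and even in each $v_i$, so it is a function of $(v_iv_i^T)_i$. Its mean vanishes under each of the Gaussian laws. These laws form an exponential family with natural statistic $(v_iv_i^T)_i$ and an open parameter set. Such a statistic is complete [21, Theorem 4.3.1], so the function vanishes almost everywhere. ∎

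By the second case, the lower bounds below apply to exact procedures even if the noise is known to be Gaussian, with covariances known up to an arbitrarily small error.

For a list $(l_\epsilon)_{\epsilon\in\mathcal G}$ of non-negative numbers, define
$$\Psi(l_\epsilon)=\min_{0\le g_\epsilon\le1,\ \operatorname{av}g_\epsilon\le\alpha}\operatorname{av}\,(1-g_\epsilon)l_\epsilon=\int_0^\infty\big(\operatorname{av}1\{l_\epsilon>t\}-\alpha\big)_+dt. \tag{9}$$
The second form follows by writing $l_\epsilon=\int_0^\infty1\{l_\epsilon>t\}dt$. The minimum is attained by placing $g$ on the largest entries, which is what the test (6) does with the list $T(\epsilon y)$. The function $\Psi$ is continuous in the list.

Let $\mathbb P_0$ be a law under which the $v_i$ are independent, centred, non-degenerate Gaussian vectors. Suppose the data are distributed as $(A_is+v_i)_i$, where $s\sim N(0,S_0)$ is independent of $v$, and $v$ has a density $L(v)=L(-v)$ relative to $\mathbb P_0$. Every test covered by Lemma 2 then satisfies
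$$\mathbb P(\text{accept})=\mathbb E_0\operatorname{av}\big[(1-g(\epsilon v))L(\epsilon v)\big]\ \ge\ \mathbb E_0\Psi(L(\epsilon v)). \tag{10}$$

We also need Mehler's formula [22]. Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\gamma I$, and let a square-integrable function $f$ have Hermite components $f_j$ of degree $j$. Then
$$\operatorname{Cov}(f(X),f(X'))=\sum_{j\ge1}\gamma^j\,\mathbb Ef_j(X)^2. \tag{11}$$

**Theorem 2.** *In a balanced Gaussian experiment, test $S_0$ against $S_1$. Let $\Sigma_0,\Sigma_1$ be the corresponding covariances of $\bar d$, and put $\Delta=\Sigma_1-\Sigma_0$. Use (6) with $T=t_{\mathbf 1}$ and $Q=\Sigma_0^{-1}-\Sigma_1^{-1}$.*

*(a) For given $k$ and $\alpha$, the power is a function $\beta(\Sigma_0,\Delta)$ of these two matrices alone. If $\beta_*$ is the power of the Neyman–Pearson test with known noise, then*
$$\beta(\Sigma_0,\Delta)\ge\Big(1-\frac1{2\sqrt{\alpha k}}\Big)\beta_* .$$

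*(b) If $N/k+\Delta$ is positive definite, every test covered by Lemma 2 has power at most $\beta(N/k,\Delta)\le2^{k-1}\alpha$.*

*Proof.* (a) By (5), under $S_1$ the array $y$ is Gaussian with
$$\operatorname{Cov}(y_i,y_j)=k\delta_{ij}\Sigma_0+\Delta. \tag{12}$$
Its mean $\bar y\sim N(0,\Sigma_1)$ is independent of the residuals $y_i-\bar y$, whose law does not involve $\Delta$. Let $\mathbb P_0$ be the law for $\Delta=0$. The density $L(y)$ relative to $\mathbb P_0$ is then the likelihood ratio of $\bar y$, which is an increasing function of $\bar y^TQ\bar y$. Signs do not affect the terms $y_i^TQy_i$, so $L(\epsilon y)$ and $t_\epsilon$ order $\mathcal G$ in the same way. Therefore
$$1-\beta(\Sigma_0,\Delta)=\mathbb E_0\Psi(L(\epsilon y)). \tag{13}$$

Put $\hat q(t)=\operatorname{av}1\{L(\epsilon y)>t\}$ and $q(t)=\mathbb E_0\hat q(t)$. We have $\beta_*=\int\min(q,\alpha)\,dt$ and $1-\beta_*=\int(q-\alpha)_+dt$.

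Under $\mathbb P_0$, the means of $y$ and $\epsilon y$ have cross-covariance $\bar\epsilon\,\Sigma_0$, where $\bar\epsilon=k^{-1}\sum_i\epsilon_i$. Since $L$ is even and $\operatorname{av}\bar\epsilon^2=1/k$, (11) gives $\operatorname{Var}\hat q\le q/k$. By (9) and (13),
$$\beta_*-\beta=\frac12\int\big(\mathbb E_0|\hat q-\alpha|-|q-\alpha|\big)dt\le\frac12\int\Big(\sqrt{(q-\alpha)^2+q/k}-|q-\alpha|\Big)dt.$$
Let $\kappa=(4\alpha k)^{-1/2}$, which we may assume is at most 1, and let $\mu=\min(q,\alpha)$. Then
$$(|q-\alpha|+2\kappa\mu)^2-(q-\alpha)^2\ge4\kappa^2\mu\,(|q-\alpha|+\mu)=4\kappa^2q\alpha=q/k.$$
Hence $\beta_*-\beta\le\kappa\int\mu\,dt=\kappa\beta_*$.

(b) Under $S_1$ the data are distributed as $(As+v_i)_i$, where $s\sim N(0,S_0)$ and $v$ is independent and Gaussian, with $\operatorname{Cov}(v_i,v_j)=\delta_{ij}N+\Delta$. This is (12) with $N/k$ in place of $\Sigma_0$, so (10) and (13) give the first bound. The second holds because $p\ge U/M$. ∎

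The two parts match when $S_0=0$. Consequently, for $\Delta\succeq0$, our test has exactly the largest power that can be guaranteed over all divisions of $\Sigma_0$ into signal and noise.

Part (b) also shows that a signal, however strong, cannot be detected with probability near one unless $2^{k-1}\alpha\ge1$. This requires six channels for $\alpha=0.05$, and 23 for a one-sided $5\sigma$ detection.

## 4. Effect of partial sky coverage

A mask couples the bands, so that the other band powers become nuisance parameters for $c_1$. Projecting a joint region usually gives intervals that are too long. We avoid this loss by choosing an elongated region.

Simulate each band separately, with independent $\xi_{ia}\sim N(0,kP_a)$, and let $\bar\xi_a$ be the mean over channels. For $c\in[0,\infty)^B$, put
$$y_i(c)=d_i+\sum_a\sqrt{c_a}\,(\xi_{ia}-\bar\xi_a).$$
The same simulations and the same $U$ serve for every $c$. Let $t^b_\epsilon(c)$ be (7) with weights $Q_b$. Fix scales $\omega_b>0$, and use the statistic
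$$T(\epsilon y(c))=\Big(\sum_b t^b_\epsilon(c)^2/\omega_b^2\Big)^{1/2}.$$
Let $\mathcal I$ be the smallest closed interval containing $\{c_1:p(c)>\alpha\}$. By Theorem 1, $\mathcal I$ is noise-blind at every resolution, for every choice of weights and scales.

To describe its length, let $X_{ij}$, $i<j$, be independent $N(0,1)$ variables, and set
$$H_\epsilon=\frac1{\sqrt m}\sum_{i<j}\epsilon_i\epsilon_jX_{ij},\qquad \gamma_\epsilon=\frac1m\sum_{i<j}\epsilon_i\epsilon_j=\operatorname{Cov}(H_{\mathbf 1},H_\epsilon).$$
Define two constants, which depend only on $k$ and $\alpha$:
$$\Lambda_k=\sqrt{2\pi}\;\mathbb E\,\Psi\big(e^{H_\epsilon^2/2}\big),\qquad \rho_k=\sqrt{\frac k{k-1}}\;\frac{\Lambda_k}{2z}. \tag{14}$$

Suppose $M\alpha\ge1$. Then $k\ge3$, and $|\gamma_\epsilon|<1$ for $\epsilon\ne\mathbf 1$. For these $\epsilon$, the set
$$K_\epsilon=\{x:|H_{\mathbf 1}-x|\le|H_\epsilon-\gamma_\epsilon x|\}$$
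is an interval containing $H_{\mathbf 1}$, with endpoints $(H_{\mathbf 1}\pm H_\epsilon)/(1\pm\gamma_\epsilon)$. Put $J=\lfloor M\alpha+1-U\rfloor$, so that $1\le J\le M-1$. The points that lie in at least $J$ of the $K_\epsilon$ form a bounded interval, which we call $\mathcal I_\infty$.

**Theorem 3.** *Fix $k$ and $\alpha$ with $2^{k-1}\alpha\ge1$. Consider any sequence of balanced Gaussian experiments with true band powers $c_b^*>0$. The mask, the noise covariance and the number of bands may all vary. Suppose that*
$$\|\Sigma^{1/2}Q_1\Sigma^{1/2}\|_{\rm op}=o(\sigma_1), \tag{15}$$
$$\omega_1\asymp\sigma_1,\qquad\sum_{b\ge2}\frac{\sigma_b^2}{\omega_b^2}\to0,\qquad\sum_b\frac{\omega_b^2}{c_b^{*2}}\to0. \tag{16}$$
*Put $\tau=\sigma_1\sqrt{k/(k-1)}$. Then the endpoints of $(\mathcal I-c_1^*)/\tau$ converge jointly in distribution to those of $\mathcal I_\infty$, whose mean length is $\Lambda_k<\infty$. In particular, the ratio of the length of $\mathcal I$ to the known-noise length $2z\sigma_1$ has a universal limit law, with mean $\rho_k$.*

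The proof is in the appendix.

For the weights (3), both assumptions can be met as soon as the relative errors satisfy $\sum_b\sigma_b/c_b^*\to0$. For (16), take $\omega_1=\sigma_1$ and $\omega_b=(\sigma_bc_b^*)^{1/2}$ for $b\ge2$, or any values within constant factors of these. For (15), use $\sum_ac_a^*P_a\preceq\Sigma$ and $|(F^{-1})_{1a}|\le\sigma_1\sigma_a$. They bound the operator norm by $\frac12\sigma_1\max_a\sigma_a/c_a^*$.

As an example, let $W$ be multiplication by the indicator of any measurable region with sky fraction $f_{\rm sky}>0$. Take a fixed number of flat bands, with fixed positive powers and edges proportional to $\ell_{\max}$. Let $\Pi_b$ project onto the $\nu_b$ modes of band $b$, so that $P_b=W\Pi_bW$.

By the addition theorem, the squared Hilbert–Schmidt norm of $w\Pi_b$ is $\nu_b$ times the mean square of $w$, for any function $w$. Approximate the indicator in $L^2$ by a fixed spherical polynomial, which moves only $O(\ell_{\max})$ modes across band edges. This gives
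$$\operatorname{tr}(P_aP_b)=f_{\rm sky}\nu_b\delta_{ab}+o(\ell_{\max}^2).$$
The Fisher matrix dominates this matrix divided by $2\|\Sigma\|_{\rm op}^2$. Thus $\sigma_b=O(1/\ell_{\max})$ for every noise covariance of bounded norm, and Theorem 3 applies.

## 5. The price of unknown noise

### 5.1. The minimax length

The factor $\rho_k$ cannot be lowered, even for the full sky and white noise. Consider one band of $\nu$ modes, with $A_i=I$, signal covariance $cI$ and noise covariance $NI$, where $c,N>0$ are now scalars. The optimal weights $Q=I/\nu$ do not involve the noise, and $\sigma=\sqrt{2/\nu}\,(c+N/k)$.

To exclude procedures tuned to one parameter value, we evaluate length over a shrinking neighbourhood. Put $\tau_0=N/\sqrt{m\nu}$, and let $\mathbb E_h$ refer to signal power $c+h\tau_0$ and noise power $N-h\tau_0$. For confidence sets $\mathcal C_\nu$ with Lebesgue measure $|\mathcal C_\nu|$, define
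$$\mathcal L(c,N)=\lim_{R\to\infty}\ \liminf_{\nu\to\infty}\ \sup_{|h|\le R}\ \mathbb E_h\min\Big\{\frac{|\mathcal C_\nu|}{2z\sigma},R\Big\}.$$

**Theorem 4.** *For every $k\ge2$, every sequence of noise-blind confidence sets satisfies*
$$\mathcal L(c,N)\ge\frac N{N+kc}\,\rho_k .$$
*If $2^{k-1}\alpha<1$, then $\rho_k=\infty$. Otherwise, the intervals of Section 4 have $\mathcal L(c,N)=\rho_k$ for all $c,N>0$. In both cases,*
$$\inf_{\text{noise-blind}}\ \sup_{c,N>0}\ \mathcal L(c,N)=\rho_k .$$

### 5.2. The size of the constant

**Theorem 5.** *For every $k\ge2$ we have $\rho_k\ge\sqrt{k/(k-1)}$. For fixed $\alpha$ and $k\to\infty$,*
$$\rho_k=\sqrt{\frac k{k-1}}\,\Big\{1+\frac{z^2}{2k(k-1)}+o(k^{-2})\Big\}.$$

Both theorems are proved in the appendix. The first factor comes from discarding the products of each map with itself. The second comes from learning the error bar from the $m$ remaining products. At the 95% level, the displayed terms give 1.08 for $k=10$ and 1.02 for $k=30$.

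## 6. Conclusions

Confidence regions for an angular power spectrum can be made exactly independent of the noise, provided the noise is symmetric and independent between channels. The minimax cost in length is the constant $\rho_k$, and the same constant is attained under general masks and noise covariances. In [2] a noise model had to be tested before the efficient estimator could be trusted. Here a noise model serves only to choose weights and scales. A wrong model may lengthen the intervals, but it cannot reduce their coverage below $1-\alpha$.

The results assume a Gaussian sky and known responses, and the regions are randomized. The statements on efficiency concern channels with equal responses and equal Gaussian noise covariances. Our intervals are optimal in the worst case over the signal-to-noise ratio, which is reached when noise dominates. We have not determined the best length at each fixed signal-to-noise ratio.

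## Appendix

### A.1. Proof of Theorem 3

Multiplying all the scales by one constant does not change the test, so we may assume $\omega_1=\tau$. Define vectors in $\mathbb R^B$ by
$$x=\big((c_b-c_b^*)/\omega_b\big)_b,\qquad Z_\epsilon(c)=\big(t^b_\epsilon(c)/\omega_b\big)_b,\qquad Z_\epsilon=Z_\epsilon(c^*).$$

*The statistic at the true spectrum.* The maps $y_i^*=y_i(c^*)$ are independent $N(0,k\Sigma)$. Let $\lambda_r$ be the eigenvalues of $\Sigma^{1/2}Q_1\Sigma^{1/2}$. Then
$$y_i^{*T}Q_1y_j^*=k\sum_r\lambda_rw_{ir}w_{jr},$$
with independent standard Gaussian $w_{ir}$. The vectors $(w_{ir}w_{jr})_{i<j}$ are independent and identically distributed in $r$, with mean zero and identity covariance.

We have $\sum_r\lambda_r^2=\sigma_1^2/2$, so (15) gives Lyapunov's condition. Hence the first components $h_\epsilon$ of the $Z_\epsilon$ converge jointly in distribution to the $H_\epsilon$. By (8) and (16), the remaining components have norm $o_P(1)$.

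*A uniform expansion.* We claim that there is a random variable $\eta=o_P(1)$ such that
$$\|Z_\epsilon(c)-Z_\epsilon+\gamma_\epsilon x\|\le\eta\|x\|\qquad\text{for all }c\in[0,\infty)^B,\ \epsilon\in\mathcal G. \tag{A.1}$$

Put $u_a=\sqrt{c_a/c_a^*}-1$ and $e_{ia}=\sqrt{c_a^*}(\xi_{ia}-\bar\xi_a)$, so that $y_i(c)=y_i^*+\sum_au_ae_{ia}$. For $i\ne j$, (5) shows that $y_i(c)^TQ_by_j(c)$ has mean $c_b^*-c_b$. Therefore
$$y_i(c)^TQ_by_j(c)=y_i^{*T}Q_by_j^*-(c_b-c_b^*)+\sum_au_aV_a^{ijb}+\sum_{a,a'}u_au_{a'}V_{aa'}^{ijb}. \tag{A.2}$$
Here $V_a^{ijb}$ is the centred version of $e_{ia}^TQ_by_j^*+y_i^{*T}Q_be_{ja}$, and $V_{aa'}^{ijb}$ is the centred version of $e_{ia}^TQ_be_{ja'}$.

For centred, jointly Gaussian vectors $Y,Y'$ with covariances $C,C'$,
$$\operatorname{Var}(Y^TQY')\le2\operatorname{tr}(QCQC').$$
To see this, write $Y=Gw$ and $Y'=G'w$ with $w$ standard. The variance is twice the squared Hilbert–Schmidt norm of the symmetric part of $G^TQG'$.

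Since $\sum_a\operatorname{Cov}(e_{ia})\preceq k\Sigma=\operatorname{Cov}(y_i^*)$, we obtain
$$\sum_a\mathbb E(V_a^{ijb})^2\le4k^2\sigma_b^2,\qquad\sum_{a,a'}\mathbb E(V_{aa'}^{ijb})^2\le k^2\sigma_b^2.$$
Define
$$\Theta^2=\sum_{i<j}\sum_b\omega_b^{-2}\Big[\sum_a(V_a^{ijb})^2+\sum_{a,a'}(V_{aa'}^{ijb})^2\Big].$$
By (16), $\mathbb E\Theta^2=O(1)$. By (A.2) and the Cauchy–Schwarz inequality, the left side of (A.1) is at most $\Theta(\|u\|+\|u\|^2)$.

For $r\ge0$, both $|\sqrt r-1|$ and $(\sqrt r-1)^2$ are at most $|r-1|$. Hence both $\|u\|$ and $\|u\|^2$ are at most
$$\sum_b\frac{|c_b-c_b^*|}{c_b^*}\le\delta\|x\|,\qquad\text{where }\ \delta^2=\sum_b\frac{\omega_b^2}{c_b^{*2}}\to0.$$
This proves (A.1) with $\eta=2\delta\Theta$.

*The endpoints.* Build intervals $K_\epsilon'$ and $\mathcal I'$ from the $h_\epsilon$, just as $K_\epsilon$ and $\mathcal I_\infty$ were built from the $H_\epsilon$. All the $K'_\epsilon$ contain $h_{\mathbf 1}$, so the endpoints of $\mathcal I'$ are order statistics of their endpoints $a_\epsilon,a'_\epsilon$. They are continuous in $(h_\epsilon)$, and so converge in distribution to the endpoints of $\mathcal I_\infty$.

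It remains to compare $\mathcal I'$ with $(\mathcal I-c_1^*)/\tau$. Write $T_\epsilon=\|Z_\epsilon(c)\|$. By (A.1), uniformly over $\|x\|=O_P(1)$, for $\epsilon\ne\mathbf 1$,
$$T_{\mathbf 1}^2-T_\epsilon^2=(1-\gamma_\epsilon^2)\Big[(x_1-a_\epsilon)(x_1-a_\epsilon')+\sum_{b\ge2}x_b^2\Big]+o_P(1). \tag{A.3}$$

Suppose $p(c)>\alpha$. By (6), $T_\epsilon\ge T_{\mathbf 1}$ for at least $J$ signs $\epsilon\ne\mathbf 1$. For each of them, (A.1) gives
$$(1-|\gamma_\epsilon|-2\eta)\|x\|\le\|Z_{\mathbf 1}\|+\|Z_\epsilon\|.$$
So $\|x\|=O_P(1)$, uniformly over such $c$. Then (A.3) places $x_1$ within $o_P(1)$ of these $J$ intervals $K'_\epsilon$, and hence of $\mathcal I'$.

Conversely, fix $\kappa\in(0,1)$ and an endpoint $e$ of $\mathcal I'$. Take $x_1=\kappa h_{\mathbf 1}+(1-\kappa)e$, and $x_b=0$ for $b\ge2$. The corresponding $c$ is non-negative with probability tending to one.

Let $r$ be the least distance from $h_{\mathbf 1}$ to an endpoint of any $K_\epsilon'$. Almost surely $H_\epsilon\ne\gamma_\epsilon H_{\mathbf 1}$, so $H_{\mathbf 1}$ is interior to each $K_\epsilon$, and $1/r=O_P(1)$. At least $J$ intervals $K'_\epsilon$ contain $e$. Each of them contains $x_1$, at distance at least $\kappa r$ from its endpoints. By (A.3), $T_\epsilon>T_{\mathbf 1}$ for these signs with probability tending to one, and then $p(c)>\alpha$. Letting $\kappa\downarrow0$ proves the convergence of the endpoints.

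*The mean length.* For real $x$, put
$$a(x)=\mathbb E\,\Psi\big(e^{-x^2/2}\cosh(xH_\epsilon)\big).$$
The minimizer in (9) can be chosen to depend only on the order of the $|H_\epsilon|$, and not on $x$. Also $\int e^{-x^2/2}\cosh(xH)\,dx=\sqrt{2\pi}\,e^{H^2/2}$. Hence, for every $k$ and $\alpha$,
$$\int_{\mathbb R}a(x)\,dx=\Lambda_k. \tag{A.4}$$

Up to a null set, $x\in\mathcal I_\infty$ exactly when the sign-flip test with statistic $|H_{\mathbf 1}|$ accepts the shifted array $(X_{ij}-x/\sqrt m)$. This array has density $e^{-xH_{\mathbf 1}-x^2/2}$ relative to the unshifted one. Averaging over $X\mapsto-X$ and over $\mathcal G$ gives $\mathbb P(x\in\mathcal I_\infty)=a(x)$. Thus $\mathbb E|\mathcal I_\infty|=\Lambda_k$. This is finite, because the endpoints are chosen among finitely many Gaussian variables. ∎

### A.2. Proof of Theorem 4

If $M\alpha<1$, every feasible $g_\epsilon$ in (9) is at most $M\alpha$. Then $\Psi(l_\epsilon)\ge(1-M\alpha)\operatorname{av}l_\epsilon$. Since $\mathbb Ee^{H_\epsilon^2/2}=\infty$, we get $\rho_k=\infty$.

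If $M\alpha\ge1$, Theorem 3 applies with $B=1$ along every bounded sequence of values of $h$. Together with monotone convergence in $R$, it gives $\mathcal L=\rho_k$ for our intervals.

For the lower bound, fix real $u$ and $x$, and consider the noise-blind test that rejects the value $c+u\tau_0$ when it lies outside $\mathcal C_\nu$. Under $\mathbb P_{u+x}$ the $\nu$ modes are independent. Each has covariance across channels
$$(c+u\tau_0)\mathbf 1\mathbf 1^T+N'(I+\theta\Omega),$$
where
$$N'=N-u\tau_0,\qquad \theta=x\tau_0/N',\qquad \Omega=\mathbf 1\mathbf 1^T-I.$$
For large $\nu$, the data are therefore a sky of the tested power plus an independent Gaussian array $v$, whose modes have covariance $N'(I+\theta\Omega)$.

Let $L_x$ be the density of $v$ relative to the law with $\theta=0$. We have $\operatorname{tr}\Omega=0$, $\operatorname{tr}\Omega^2=2m$ and $m\nu\theta^2\to x^2$. Expanding the Gaussian log-likelihood to second order in $\theta$ gives, under the law with $\theta=0$,
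$$\log L_x(\epsilon v)=\frac{x}{N'\sqrt{m\nu}}\sum_{i<j}\epsilon_i\epsilon_j\,v_i^Tv_j-\frac{x^2}2+o_P(1).$$
By the central limit theorem, the list $\frac12(L_x+L_{-x})(\epsilon v)$ converges in distribution to $e^{-x^2/2}\cosh(xH_\epsilon)$.

Apply (10) to this mixture. Since $\Psi$ is continuous and non-negative,
$$\liminf_{\nu\to\infty}\ \tfrac12(\mathbb P_{u+x}+\mathbb P_{u-x})\{c+u\tau_0\in\mathcal C_\nu\}\ge a(x). \tag{A.5}$$

We now express length through acceptance probabilities, as in [23]. For $0<r<R$, Fubini's theorem gives
$$2R\sup_{|h|\le R}\mathbb E_h\min\Big\{\frac{|\mathcal C_\nu|}{\tau_0},2R\Big\}\ge\int_{-R}^R\!\int_{-R}^R\mathbb P_h\{c+u\tau_0\in\mathcal C_\nu\}\,du\,dh.$$
Restrict the integral to $h=u+x$ with $|u|\le R-r$ and $|x|\le r$. By (A.5) and Fatou's lemma, its lower limit is at least $2(R-r)\int_{-r}^ra(x)\,dx$.

Divide by $2R$, let $R\to\infty$, and then let $r\to\infty$. By (A.4), the limiting length in units of $\tau_0$ is at least $\Lambda_k$. Finally,
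$$\frac{\tau_0}\sigma=\frac N{N+kc}\sqrt{\frac k{k-1}}$$
does not depend on $\nu$, and the stated bound follows. Letting $c/N\to0$ gives the minimax identity. ∎

### A.3. Proof of Theorem 5

Let $\varphi$ be the standard normal density. For $x\ge0$, put $\hat q(x)=\operatorname{av}1\{|H_\epsilon|>x\}$ and $q(x)=\mathbb E\hat q(x)$. Thus $q'=-2\varphi$ and $q(z)=\alpha$. Substituting $t=e^{x^2/2}$ in (9) gives
$$\Lambda_k=\sqrt{2\pi}(1-\alpha)+\int_0^\infty\mathbb E(\hat q-\alpha)_+\frac{x\,dx}{\varphi(x)}.$$
If $\hat q$ is replaced by $q$, an integration by parts shows that the right side equals $2z$. Hence
$$\Lambda_k-2z=\int_0^\infty\big[\mathbb E(\hat q-\alpha)_+-(q-\alpha)_+\big]\frac{x\,dx}{\varphi(x)}. \tag{A.6}$$
Jensen's inequality now gives the first claim.

The functions $\epsilon_i\epsilon_j$, $i<j$, are orthonormal on $\mathcal G$. Therefore
$$D:=\operatorname{av}H_\epsilon^2-1=\frac1m\sum_{i<j}X_{ij}^2-1.$$
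This variable has $\mathbb ED=0$, $\mathbb ED^2=2/m$ and $\mathbb E|D|^3=O(m^{-3/2})$.

*The tail.* Let $x_0=2/\sqrt\alpha$, which exceeds $z$. For $x\ge x_0$, the event $\hat q>\alpha$ implies $\sum X_{ij}^2>m\alpha x^2$. By Chernoff's bound, its probability is at most
$$2^{m/2}e^{-m\alpha x^2/4}\le e^{-m\alpha x^2/8}.$$
So the contribution of $x\ge x_0$ to (A.6) is exponentially small in $m$.

*Reduction to $D$.* The even function $1\{|H|>x\}$ has second Hermite component $x\varphi(x)(H^2-1)$. Hence
$$\hat q-\alpha=Y+r,\qquad Y=q-\alpha+x\varphi(x)D,$$
where $r$ collects the components of degree at least four. We have $\mathbb Er=0$, and (11) gives
$$\mathbb Er^2\le\operatorname{av}\gamma_\epsilon^4=O(m^{-2}).$$
The last estimate follows from $2m\gamma_\epsilon=(\sum_i\epsilon_i)^2-k$ and Khintchine's inequality.

The quantity $(Y+r)_+-Y_+-r\,1\{q>\alpha\}$ is bounded in absolute value by $|r|$. It vanishes when $Y$ and $Y+r$ both have the sign of $q-\alpha$, and for each $x\ne z$ this event has probability tending to one. By the Cauchy–Schwarz inequality and bounded convergence, replacing $\hat q-\alpha$ by $Y$ on $[0,x_0]$ changes (A.6) by $o(1/m)$. Thus
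$$\Lambda_k-2z=\mathbb E\,\Gamma(D)-\Gamma(0)+o(1/m),\qquad \Gamma(w)=\int_0^{x_0}\big(q-\alpha+x\varphi(x)w\big)_+\frac{x\,dx}{\varphi(x)}.$$

*The leading term.* For small $|w|$, the function $q-\alpha+x\varphi(x)w$ is strictly decreasing on $[0,x_0]$. It has a single zero $x(w)$, which is smooth in $w$, with $x(0)=z$ and $x'(0)=z/2$. Hence $\Gamma'(w)=x(w)^3/3$ and $\Gamma''(0)=z^3/2$.

The function $\Gamma$ is also globally Lipschitz, so its second-order Taylor remainder is $O(|w|^3)$ on the whole line. It follows that
$$\Lambda_k=2z+\frac{z^3}{2m}+o(1/m).$$
Substituting in (14) completes the proof. ∎
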